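# Strong Negation Is Complete for Modular Nondisjunctive Translations of Finite-Valued Intensional Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartholomew and Lee showed that intensional functions in plain formulas can be replaced by predicates, with or without strong negation. We determine how far this can be taken beyond plain formulas when the result must be a nondisjunctive program. We consider ground formulas over a finite set of values. A translation must work formula by formula, with output size that stays bounded when constants are renamed, but it may use arbitrary auxiliary atoms. We prove that one translation, which uses strong negation to rule out combinations of values, is optimal: it finds every stable model that some sound translation finds under all renamings. For languages containing the atoms $c=v$ and $c=d$, an exact translation exists iff the literals $p(c,v)$ and ${\sim}p(c,v)$ suffice. We characterize these languages by an algebraic condition, which is decidable for finite languages. If the rules $c=u\to d=v$ are also present, a stricter condition tells exactly when strong negation can be dropped. For Boolean causal theories whose heads may include literals and equivalences between atoms, there are exactly two maximal translatable classes. No complexity assumptions are used.

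## 1 Introduction

Under the functional stable model semantics [Bartholomew and Lee, 2012], a function can get its value from several rules, none of which determines it alone. Let $c,d,e$ be intensional constants denoting squares of a grid. The theory

$$\mathit{SameRow}(c,d),\qquad \mathit{SameCol}(c,e),\qquad d=(1,1),\qquad e=(2,2) \tag{1}$$

has one stable model, in which $c=(1,2)$. If the second formula is dropped, it has none.

Bartholomew and Lee [2013] compare two ways of turning such constants into predicates, which they call, following Lifschitz, asymmetric and symmetric. The asymmetric view records only the value of $c$, by an atom $p(c,v)$. The symmetric view also records ${\sim}p(c,w)$ for every other value $w$. Their results concern *plain* formulas, whose ground atoms have the form $c=v$, and there the two views are interchangeable.

Theory (1) is not plain, and here strong negation does useful work. The first formula cannot derive a value of $c$, but it can rule values out:

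$${\sim}p(c,v)\leftarrow{\sim}p(d,w_1),\dots,{\sim}p(d,w_n),$$

where $w_1,\dots,w_n$ are the squares in the row of $v$. Once all values but one are ruled out, the remaining value can be derived.

This method sometimes fails. Over the values $\{-1,0,1\}$, the theory

$$c=d,\qquad d=e,\qquad e=-c \tag{2}$$

has the stable model that maps every constant to $0$, yet no single formula rules out any value. One may hope that a better choice of auxiliary atoms would succeed where strong negation fails.

We show that, for modular translations into nondisjunctive programs, there is no better choice. Throughout, formulas are ground and the set of values is finite. "Modular" means that each formula is translated separately, into a program whose size stays bounded when the constants are renamed. The translation need not be computable, and auxiliary atoms may be shared in any way.

- We give a sound translation that uses strong negation to rule out combinations of values. Any stable model that a sound modular translation finds under all renamings is also found by ours (Theorem 1). So if a language has an exact modular translation at all, ours is exact for it.

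- For languages containing the atoms $c=v$ and $c=d$, an exact translation, if there is one, needs only the literals $p(c,v)$ and ${\sim}p(c,v)$. Its existence is equivalent to a closure condition, which is decidable for finite languages (Theorem 2).

- For languages that also contain the rules $c=u\to d=v$, we characterize when the asymmetric view suffices (Theorem 3). For rules with heads as in (1), the symmetric view suffices and the asymmetric view does not.

- Ferraris et al. [2012] translate causal rules whose heads are literals or equivalences of literals into nondisjunctive rules. We show that this class is maximal. Among classes of Boolean heads containing the literals and $c\leftrightarrow d$, there is exactly one other maximal class (Theorem 4).

The closest negative result is Theorem 10 of [Bartholomew and Lee, 2019], which excludes strongly equivalent transformations into plain formulas. It allows disjunction but no new symbols, whereas we allow new symbols but no disjunction. The situation differs under the semantics of Cabalar [2011], where nested terms can be flattened; see also [arXiv:2612.08207]. For ordinary programs, Eiter et al. [2004] characterize when disjunction can be removed under strong equivalence, and Janhunen [2006] proves lower bounds for modular translations whose auxiliary atoms are private to each module.

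Our methods draw on two other areas. Ruling out unsupported values is arc consistency, as in the support encoding [Gent, 2002]. Our closure condition adapts the set functions of [Feder and Vardi, 1998; Dalmau and Pearson, 1999] from the existence of solutions to their uniqueness. The lower bound combines two techniques from distributed computing: coverings [Angluin, 1980] and the removal of names by Ramsey's theorem [Naor and Stockmeyer, 1995].

Section 2 reviews the semantics and defines modular translations. Section 3 presents the translation, its optimality and the closure condition. Section 4 compares the two views, and Section 5 treats causal theories. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Review: Stable Models of Multi-Valued Formulas

Fix a finite set $D$ of *values*, with $|D|\ge2$, and a countably infinite set of *constants*. An *atom* has the form $R(c_1,\dots,c_k)$, where $R\subseteq D^k$. Special cases are the *plain* atoms $c=v$, for $v\in D$, and the equalities $c=d$ between constants. *Formulas* are built from atoms by $\bot,\land,\lor,\to$, and $\neg F$ stands for $F\to\bot$. A *theory* is a finite set of formulas, each containing at least one constant.

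We write $\sigma(F)$ and $\sigma(\Pi)$ for the sets of constants occurring in a formula $F$ and a theory $\Pi$. An *interpretation* of $F$ or $\Pi$ maps these constants to $D$. The *reduct* $F^I$ has $\bot$ in place of each maximal subformula of $F$ that is false in $I$. Note that $I\models F^I$ iff $I\models F$. We call $I$ a *stable model* of $\Pi$ if it is the unique model of $\Pi^I=\{F^I:F\in\Pi\}$. This is the semantics of [Bartholomew and Lee, 2012; 2019] with all constants intensional and the relations $R$ fixed.

A *renaming* replaces constants by constants in a one-to-one way. A *language* is a set of formulas, each containing a constant, that is closed under renaming. It is *finite* if it has finitely many members up to renaming.

### 2.2 Review: Normal Programs and Strong Negation

A *normal program* is a finite set of rules

$$a_0\leftarrow a_1,\dots,a_m,\ \mathit{not}\ a_{m+1},\dots,\mathit{not}\ a_n,$$

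where the $a_i$ are propositional atoms and the head may be absent. A set $Z$ of atoms is an *answer set* if it satisfies all rules and each of its members can be derived, in finitely many stages, by the rules whose negated atoms are outside $Z$. As in [Gelfond and Lifschitz, 1991], a strongly negated atom ${\sim}a$ is treated as another atom, accompanied by the constraint $\leftarrow a,{\sim}a$.

### 2.3 Modular Translations

We do not want to prescribe how values are encoded in answer sets. We therefore let the translation itself say how to test a value. An *observation* is a symbol $[c=v]$, and $\mathit{Obs}(I)$ is the set of observations $[c=I(c)]$ for all $c$ in the domain of $I$.

A *modular translation* for a language $\Lambda$ assigns a normal program $\mathit{Tr}(G)$ to each $G$ that is a formula of $\Lambda$ or an observation. The only requirement is that, for each $G$, the number of atoms in $\mathit{Tr}(G')$ is bounded as $G'$ ranges over the renamings of $G$. The translation of a set is the union of the translations of its members, as in [Pearce et al., 2002].

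Let $\Pi\subseteq\Lambda$ be a theory and $I$ an interpretation of $\Pi$.

- $\mathit{Tr}$ *accepts* $I$ for $\Pi$ if $\mathit{Tr}(\Pi\cup\mathit{Obs}(I))$ has an answer set.
- $\mathit{Tr}$ *captures* $I$ for $\Pi$ if acceptance holds for every renaming of the pair $(\Pi,I)$.
- $\mathit{Tr}$ is *sound* if, for every theory in $\Lambda$, it accepts only stable models. It is *exact* if it accepts precisely the stable models.

This covers the two usual notions of correctness. If values are read from atoms $p(c,v)$, translate $[c=v]$ as $\leftarrow\mathit{not}\ p(c,v)$. If a translation only preserves the existence of stable models, and $\Lambda$ contains the constraints $\neg\neg(c=v)$, translate observations as those constraints.

The size requirement holds for every translation given by rule schemas, and for every translation of polynomial size when a constant counts as one symbol. Without it, the image of a formula mentioning the $n$-th constant could contain a lookup table for all theories over the first $n$ constants. Choice rules in the output would add no power, since they can be removed rule by rule with fresh atoms.

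## 3 Representing Non-Plain Formulas Using Strong Negation

### 3.1 Ruling Out Values

We define two translations, $\mathit{SN}$ and $\mathit{SN}^+$. For $\mathit{SN}^+$, an *item* of a formula $F$ is a function from a nonempty subset of $\sigma(F)$ to $D$. For $\mathit{SN}$, the subset must be a singleton, and we write the item as a pair $(c,v)$. An item of a theory is an item of one of its formulas. Each item $r$ has two literals, $p(r)$ and ${\sim}p(r)$.

Let $\sigma(F)=\{c_1,\dots,c_k\}$. In both cases the translation of $F$ consists of the following rules, for every item $r$ of $F$:

$${\sim}p(r)\leftarrow{\sim}p(e_1),\dots,{\sim}p(e_m),\ \mathit{not}\,{\sim}p(c_1,K(c_1)),\dots,\mathit{not}\,{\sim}p(c_k,K(c_k)), \tag{3}$$

$$p(r)\leftarrow{\sim}p(r_1),\dots,{\sim}p(r_n), \tag{4}$$

$$\leftarrow\mathit{not}\ p(r),\ \mathit{not}\,{\sim}p(r). \tag{5}$$

Rule (3) is included for every interpretation $K$ of $F$ and every set $\{e_1,\dots,e_m\}$ of items of $F$, possibly empty, such that each model of $F^K$ that extends $r$ also extends some $e_i$. In (4), $r_1,\dots,r_n$ are all the other items with the same domain as $r$. The observation $[c=v]$ is translated as $\leftarrow\mathit{not}\ p(c,v)$.

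Thus $\mathit{SN}$ uses exactly the vocabulary of the symmetric view. For a fixed finite language, both translations have linear size.

Let $I$ be a model of $\Pi$. A set $\mathcal S$ of items of $\Pi$ is a *supported family* if it contains all items that are restrictions of $I$ and satisfies the following condition.

> (S) If $F\in\Pi$ and $r\in\mathcal S$ is an item of $F$, then $r$ extends to a model $J$ of $F^I$ such that every item that is a restriction of $J$ belongs to $\mathcal S$.

The family is *trivial* if it contains only restrictions of $I$. Define

$$Z_I=\{p(r):r\subseteq I\}\cup\{{\sim}p(r):r\not\subseteq I\},$$

where $r$ ranges over the items of $\Pi$.

**Proposition 1.** *For each of $\mathit{SN}$ and $\mathit{SN}^+$, the answer sets of the translation of $\Pi$ are the sets $Z_I$ such that $I$ is a model of $\Pi$ with no nontrivial supported family. Every such $I$ is stable, so both translations are sound.*

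### 3.2 Optimality of the Translation

**Theorem 1.** *Let $\mathit{Tr}$ be a sound modular translation for a language $\Lambda$, and let $\Pi\subseteq\Lambda$ be a theory. If $\mathit{Tr}$ captures $I$ for $\Pi$, then $\mathit{SN}^+$ accepts $I$ for $\Pi$. If, moreover, no two formulas of $\Pi$ share more than one constant, then $\mathit{SN}$ accepts $I$ for $\Pi$.*

The theorem places no restriction on the form of the formulas. It also applies to languages without an exact translation, where it identifies the best sound approximation. Since an exact translation captures every stable model, we obtain the following.

**Corollary 1.** *A language has an exact modular translation iff $\mathit{SN}^+$ is exact for it. In that case the answer sets of $\mathit{SN}^+(\Pi)$ are in 1–1 correspondence with the stable models of $\Pi$.*

**Example 1.** For theory (2) and its stable model, the set of all pairs of a constant and a value is a supported family for $\mathit{SN}$. Any two of the three formulas share one constant. So no sound modular translation captures this stable model.

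**Example 2.** A disjunctive program can be read as a theory over $\{\text{true},\text{false}\}$: write $a=\text{true}$ for each atom $a$, and add $a=\text{false}\lor\neg(a=\text{false})$. For a model $I$, a supported family for $\mathit{SN}$ is determined by the set $W$ of true atoms $a$ for which it contains $(a,\text{false})$. Condition (S) says that every rule with a true body, whose only true head atom is in $W$, has a positive body atom in $W$. That is, $W$ is an unfounded set of the shifted program [Ben-Eliyahu and Dechter, 1994].

So $\mathit{SN}$ finds exactly the answer sets that shifting finds. When no two rules share more than one atom, no sound modular translation captures any others.

### 3.3 Languages That Can Be Translated Exactly

A language is *basic* if it contains all atoms $c=v$ and $c=d$. It is *recursive* if it is basic and also contains all rules $c=u\to d=v$, where $u,v\in D$.

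A *pointed set* is a pair $(a,V)$ with $a\in V\subseteq D$. It is *proper* if $V\ne\{a\}$. One should think of $a$ as the actual value of a constant and of $V$ as the values not yet ruled out.

Let $U$ be a nonempty set of proper pointed sets. A *$U$-selector* is a function $h$ into $D$, defined on $U$ and on all pairs $(a,\{a\})$, such that

- $h(a,\{a\})=a$ for every $a$, and
- $h(a,V)\ne a$ for at least one $(a,V)\in U$.

A *total selector* is defined on all pointed sets and satisfies $h(a,V)=a$ iff $V=\{a\}$.

For a set $M$ of interpretations, let $M(c)=\{J(c):J\in M\}$. A selector $h$ *preserves* $F$ if, for every model $K$ of $F$ and every set $M$ of models of $F^K$ with $K\in M$, the interpretation

$$c\mapsto h(K(c),M(c)) \tag{6}$$

satisfies $F^K$ whenever it is defined on all of $\sigma(F)$. It preserves a language if it preserves each member.

**Theorem 2.** *For any basic language $\Lambda$, the following are equivalent.*

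*(a) $\Lambda$ has an exact modular translation.*

*(b) $\mathit{SN}$ is exact for $\Lambda$.*

*(c) For every nonempty set $U$ of proper pointed sets, some $U$-selector preserves $\Lambda$.*

*If $\Lambda$ is recursive, these conditions hold iff some total selector preserves $\Lambda$.*

For a finite language, (c) involves only finitely many finite objects.

**Corollary 2.** *It is decidable whether a finite basic language has an exact modular translation.*

**Example 3.** Let $D=\{1,\dots,n\}^2$ with $n\ge2$. Consider the recursive language of all rules

$$B_1\land\dots\land B_m\land\neg N\to H. \tag{7}$$

Here the $B_i$ are plain atoms, $N$ is any formula, and any part of the body may be absent. The head $H$ is $\bot$, $c=v$, $c=d$, $\mathit{SameRow}(c,d)$ or $\mathit{SameCol}(c,d)$. This language contains (1) and can express defaults and inertia.

Define $h(a,V)$ coordinatewise: keep a coordinate of $a$ if all members of $V$ agree on it, and otherwise advance it cyclically by one. This is a total selector, and it preserves each possible head.

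It also preserves (7). Let $K$ be a model of (7). If the body is false in $K$, the reduct is a tautology. Otherwise the reduct is equivalent to $B_1\land\dots\land B_m\to H$. If (6) satisfies all the $B_i$, then so does every member of $M$, because $h$ is total. So every member of $M$ satisfies $H$, and hence so does (6). By Theorem 2, $\mathit{SN}$ is exact for this language.

**Example 4.** An intensional function $f:D\to D$ is a family of constants $f(v)$, for $v\in D$. The nested atom $f(c)=d$ is a relation among $c$, $d$ and these constants. No basic language containing this atom has an exact modular translation.

To see this, take $a\ne b$ and $U=\{(a,\{a,b\})\}$. Let $K$ map every constant to $a$. Let $M$ consist of $K$, of $K$ changed so that $f(a)=d=b$, and of $K$ changed so that $c=b$. A $U$-selector has $h(a,\{a,b\})=w$ for some $w\ne a$. Then (6) gives $c=d=w$ and $f(w)=a$, which violates the atom.

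## 4 Relating the Symmetric View to the Asymmetric View

A modular translation is *asymmetric* if

- $p(c,v)$ occurs in the translation of a formula $F$ only when $c\in\sigma(F)$;
- every other atom is *private*, that is, occurs in the translation of at most one formula;
- $[c=v]$ is translated as $\leftarrow\mathit{not}\ p(c,v)$ together with $\leftarrow p(c,w)$ for all $w\ne v$.

The translations of different formulas then communicate only through the graphs of the functions.

A total selector is *blind* if there is a function $g:D\to D$ with $h(a,V)=g(a)$ for all proper pointed sets $(a,V)$.

**Theorem 3.** *A recursive language has an exact asymmetric translation iff some blind total selector preserves it. In that case no private atoms are needed.*

The argument in Example 3 shows that rules (7) with plain heads are preserved by every total selector. Also, if $|D|=2$, there is only one total selector, and it is blind. This explains why the two views are interchangeable for plain nondisjunctive rules and for recursive Boolean languages. In general they are not.

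**Example 3 continued.** Suppose a blind selector, given by $g$, preserves the grid language. Take $K(c)=K(d)=a$, and let $M$ be the set of models of $\mathit{SameRow}(c,d)$ in which $d=a$. Then $g(a)$ must lie in the row of $a$. Likewise it must lie in the column of $a$. So $g(a)=a$, a contradiction. This language has an exact translation under the symmetric view, and none under the asymmetric view, whatever private atoms are used.

## 5 Relating to Nonmonotonic Causal Theories

Let $D=\{0,1\}$. We identify a causal rule $R(\mathbf c)\Leftarrow G$ with the formula $\neg\neg G\to R(\mathbf c)$, or with $R(\mathbf c)$ when the body is $\top$. The head may express any Boolean condition, but it is treated as a single atom. For a model $I$, the reduct is equivalent to the set of heads whose bodies hold in $I$. So the stable models are the causally explained interpretations of McCain and Turner [1997].

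**Theorem 4.** *Let $\Gamma$ be a set of Boolean relations containing the literals and equality. The language of causal rules with heads from $\Gamma$ has an exact modular translation iff at least one of the following holds.*

*(i) Every relation in $\Gamma$ is a conjunction of literals and of equivalences between literals.*

*(ii) Every relation in $\Gamma$ is a conjunction of literals and of implications $c\to d$ between positive literals.*

*In both cases $\mathit{SN}$ is exact.*

The translatability of class (i) is the propositional case of the result on synonymity rules in [Ferraris et al., 2012]. That paper translates clausal heads, including those in (ii), by disjunctive rules. Theorem 4 shows that for (ii) it is enough to propagate truth from $c$ to $d$ and falsity from $d$ to $c$. It also shows that the two classes cannot be combined, and that neither can be enlarged.

## 6 Conclusion

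For ground formulas over finitely many values, a modular translation into normal programs can establish that values are unique only when ruling out alternatives, one formula at a time, establishes it. Strong negation expresses that process directly. For basic languages, no other vocabulary gives an exact translation where the symmetric view fails. The asymmetric view is strictly weaker.

Our lower bounds do not apply to translations that process a theory as a whole. We leave open whether Corollary 2 extends to languages that are not basic. We also leave open the corresponding classification for infinite value domains, with constraint answer set programs as the target.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Let $Z$ be an answer set, and call an item $r$ *excluded* if ${\sim}p(r)\in Z$. Consider the items with a given domain. They cannot all be excluded, since (4) would then make $Z$ inconsistent. If two of them were not excluded, then $p(r)$ could be derived for neither, violating (5). So exactly one is not excluded.

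The non-excluded singleton items define an interpretation $I$. The rules (3) whose negated atoms are outside $Z$ are exactly those with $K=I|_{\sigma(F)}$. Call these rules *active*.

If $r\not\subseteq I$, then $r(c)\ne I(c)$ for some $c$. The active rule with $m=1$ and $e_1=(c,r(c))$ shows that $r$ is excluded. Together with (4), this gives $Z=Z_I$. Moreover $I\models\Pi$. Otherwise some $F^I$ is $\bot$, and the active rules with $m=0$ exclude every item of $F$.

Now let $I$ be any model of $\Pi$. A set of items is closed under the active rules iff its complement satisfies (S). The restrictions of $I$ satisfy (S). Hence the complement of the least closed set is the largest supported family. So $Z_I$ is an answer set iff this family is trivial.

Finally, if $J\ne I$ satisfies $\Pi^I$, then the items that are restrictions of $I$ or of $J$ form a nontrivial supported family. ∎

### A.2 Proof of Theorem 1

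Identify the constants with the natural numbers, and put $\sigma([c=v])=\{c\}$. We first show that, on a suitable infinite set of constants, any modular translation is given by rule schemas.

We use Ramsey's theorem and its canonical form [Erdős and Rado, 1950]. The latter states that, for any function $\alpha$ on the $k$-element subsets of an infinite set of natural numbers, there are an infinite subset $H$ and a set of positions $P\subseteq\{1,\dots,k\}$ with the following property. For $k$-element sets $A,B\subseteq H$, we have $\alpha(A)=\alpha(B)$ iff the increasing enumerations of $A$ and $B$ agree at all positions in $P$.

**Lemma 1.** *Let $\mathit{Tr}$ be a modular translation for $\Lambda$, and let $\mathcal G$ be a finite set of formulas of $\Lambda$ and observations. There are an infinite set $H$ of constants and programs $T_G$, for $G\in\mathcal G$, such that:*

1. *every atom of $T_G$ has the form $q(X)$ with $X\subseteq\sigma(G)$;*
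2. *after a single one-to-one renaming of propositional atoms, $\mathit{Tr}(\iota G)=\iota T_G$ for every $G\in\mathcal G$ and every strictly increasing $\iota:\sigma(G)\to H$.*

*Here $\iota$ acts on atoms by $q(X)\mapsto q(\iota X)$.*

*Proof.* We shrink the set of constants finitely many times, keeping it infinite.

List the atoms of $\mathit{Tr}(\iota G)$ as $\alpha_{G,1}(\iota),\alpha_{G,2}(\iota),\dots$. Their number is bounded. So replacing the atoms by their indices yields one of finitely many programs, with rule bodies regarded as sets. By Ramsey's theorem we may assume that this program depends only on $G$.

Apply the canonical theorem to each $\alpha_{G,i}$. We obtain a set $X_{G,i}\subseteq\sigma(G)$ and an injective function $f_{G,i}$ with

$$\alpha_{G,i}(\iota)=f_{G,i}(\iota X_{G,i}).$$

Let $k$ bound all $|\sigma(G)|$, and keep only every $(k+1)$-th constant. Each set of $|X_{G,i}|$ remaining constants has the form $\iota X_{G,i}$ for some $\iota$ into the previous set. So $f_{G,i}$ is defined on all such sets.

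By Ramsey's theorem again, we may assume that for any two of these functions $f,f'$, the truth of $f(Y)=f'(Y')$ depends only on the order type of the pair $(Y,Y')$. The equality cannot hold for a type with $Y\ne Y'$. Indeed, suppose without loss of generality that $y\in Y\setminus Y'$. Choose a pair of this type whose elements are spaced apart, and move $y$ to the next available constant. This gives a set $Y''\ne Y$ with $f(Y'')=f'(Y')=f(Y)$, contradicting injectivity.

So any two of the functions are equal or have disjoint ranges. Introduce one symbol $q$ for each distinct function $f$, and rename $f(Y)$ as $q(Y)$. ∎

Now suppose that $\mathit{Tr}$ is sound and captures $I$ for $\Pi$, but $\mathit{SN}^+$ does not accept $I$. By soundness, $I$ is a model of $\Pi$. By Proposition 1, it has a nontrivial supported family $\mathcal S$ for $\mathit{SN}^+$. We construct a theory for which $\mathit{Tr}$ accepts an interpretation that is not stable.

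Apply Lemma 1 to $\mathcal G=\Pi\cup\mathit{Obs}(I)$, and let $T=\bigcup_{G\in\mathcal G}T_G$. Up to the names of atoms, $T$ is the translation of an order-preserving copy of $\mathcal G$ in $H$. Since $\mathit{Tr}$ captures $I$, the program $T$ has an answer set $Z$.

*The new theory.* Take the singleton items $(c,v)\in\mathcal S$ as new constants. Order them lexicographically, and identify them in this order with elements of $H$.

A *lift* of a formula $F\in\Pi$ is a model $J$ of $F^I$, with domain $\sigma(F)$, all of whose nonempty restrictions belong to $\mathcal S$. A lift of the observation about $c$ is any item $(c,v)\in\mathcal S$. For a lift $J$ of $G$, the map $\iota_J:c\mapsto(c,J(c))$ is strictly increasing. Put

$$\Pi'=\{\iota_JF: F\in\Pi,\ J\text{ a lift of }F\},\qquad I'(c,v)=I(c),\qquad J'(c,v)=v.$$

Then $\Pi'$ is a theory in $\Lambda$, and by (S) every new constant occurs in it.

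Under $\iota_J$, the interpretations $I'$ and $J'$ correspond to $I$ and $J$. Hence $J'$ satisfies $(\Pi')^{I'}$. By nontriviality and (S), some $(c,v)\in\mathcal S$ has $v\ne I(c)$, so $J'\ne I'$. Thus $I'$ is not a stable model of $\Pi'$.

*Acceptance.* By Lemma 1, the translation of $\Pi'\cup\mathit{Obs}(I')$ is

$$T'=\bigcup\{\iota_JT_G:G\in\mathcal G,\ J\text{ a lift of }G\}.$$

Every atom of $T'$ has the form $q(r)$, where $r$ is a set of pairs $(c,v)$ that is either empty or an item in $\mathcal S$. Define $\pi(q(r))=q(\operatorname{dom}r)$. The map $\pi$ has two properties.

1. It sends every rule of $T'$ to a rule of $T$.
2. If $q(r)$ is an atom of $T'$, then every rule of $T$ with head $\pi(q(r))$ is the image of a rule of $T'$ with head $q(r)$.

The first is immediate. For the second, let the rule belong to $T_G$, so that $\operatorname{dom}r\subseteq\sigma(G)$. Then $r$ extends to a lift $J$ of $G$. If $r$ is empty, take $J=I|_{\sigma(G)}$. Otherwise use (S) when $G$ is a formula, and take $J=r$ when $G$ is an observation. Applying $\iota_J$ to the rule gives the required rule of $T'$.

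Let $Z'$ be the set of atoms $\alpha$ of $T'$ with $\pi(\alpha)\in Z$. By property 1, $Z'$ satisfies $T'$. We show that each $\alpha\in Z'$ is derivable, by induction on the stage at which $\pi(\alpha)$ is derived in $T$. Take the rule deriving $\pi(\alpha)$ and, by property 2, a preimage of it with head $\alpha$. The negated atoms of this preimage are outside $Z'$. Its positive body atoms are in $Z'$, and their images have earlier stages. So they are derivable, and so is $\alpha$.

Thus $Z'$ is an answer set of $T'$, and $\mathit{Tr}$ accepts $I'$ for $\Pi'$. This contradicts soundness and proves the first claim.

For the second claim, suppose that no two formulas of $\Pi$ share more than one constant, and let $\mathcal S$ be a nontrivial supported family for $\mathit{SN}$. For each $F\in\Pi$, take the models of $F^I$ whose singleton restrictions all lie in $\mathcal S$. Let $\mathcal S^+$ consist of all nonempty restrictions of these models. The singleton items of $\mathcal S^+$ are those of $\mathcal S$, and any larger item is an item of only one formula. So $\mathcal S^+$ is a nontrivial supported family for $\mathit{SN}^+$, contradicting the first claim. ∎

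### A.3 Proof of Theorem 2

The implication from (b) to (a) is immediate.

*From (c) to (b).* Let $I$ be a model of $\Pi$ with a nontrivial supported family $\mathcal S$ for $\mathit{SN}$. By Proposition 1, it is enough to show that $I$ is not stable.

Put $V_c=\{v:(c,v)\in\mathcal S\}$, and let $U$ be the set of proper pointed sets of the form $(I(c),V_c)$. Take a $U$-selector $h$ preserving $\Lambda$, and define $J(c)=h(I(c),V_c)$. Then $J\ne I$.

For $F\in\Pi$, let $M$ be the set of models of $F^I$ that give each $c$ a value in $V_c$. It contains $I|_{\sigma(F)}$, and (S) gives $M(c)=V_c$ for all $c\in\sigma(F)$. Hence $J\models F^I$. So $I$ is not stable.

*From (a) to (c).* Suppose that no $U$-selector preserves $\Lambda$. For each of the finitely many $U$-selectors $h$, choose a triple $(F_h,K_h,M_h)$ for which (6) is defined and violates $F_h^{K_h}$. Rename so that different triples have disjoint constants.

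Take a fresh constant $x_{a,V}$ for each pointed set in the common domain of these selectors, and a fresh constant $y_{a,V}$ for each $(a,V)\in U$. Let $\Pi$ consist of

- $x_{a,\{a\}}=a$ for every $a\in D$;
- $x_{a,V}=y_{a,V}$ for every $(a,V)\in U$;
- every $F_h$, together with the equalities $c=x_{K_h(c),M_h(c)}$ for $c\in\sigma(F_h)$.

Let $I$ map $x_{a,V}$ and $y_{a,V}$ to $a$, and agree with every $K_h$. It is a model of $\Pi$.

Suppose $J\models\Pi^I$, and put $h(a,V)=J(x_{a,V})$. If $h$ were a $U$-selector, then $J$ would coincide with (6) on $\sigma(F_h)$, and so would violate $F_h^{K_h}$. Hence $h(a,V)=a$ throughout, and the equalities give $J=I$. So $I$ is stable.

On the other hand, allow the values $V$ for $x_{a,V}$ and $y_{a,V}$, and the values $M_h(c)$ for $c\in\sigma(F_h)$. The resulting pairs form a nontrivial supported family, so $\mathit{SN}$ does not accept $I$. No two formulas of $\Pi$ share more than one constant. By Theorem 1, no sound modular translation captures $I$, and (a) fails.

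*Recursive languages.* A total selector restricts to a $U$-selector for every $U$. Conversely, assume (c), let $U$ contain all proper pointed sets, and let $h$ be a $U$-selector preserving $\Lambda$.

For proper $(a,V)$ and $(b,V')$, consider the rule $c=a\to d=b$ with

$$K=(a,b),\qquad M=\{(a,b)\}\cup\big((V\setminus\{a\})\times V'\big).$$

Preservation shows that $h(a,V)=a$ implies $h(b,V')=b$. Since $h(b,V')\ne b$ for some proper $(b,V')$, the selector $h$ is total. ∎

### A.4 Proof of Theorem 3

Let $I$ be a model of $\Pi$. Call $W\subseteq\sigma(\Pi)$ *open* if, for every $F\in\Pi$ and $c\in W\cap\sigma(F)$, some model of $F^I$ differs from $I$ at $c$ and agrees with $I$ outside $W$.

*Sufficiency.* Translate $F$ as follows. Include constraints saying that, for each $c\in\sigma(F)$, exactly one $p(c,v)$ holds, and that these values satisfy $F$. Include also the rule

$$p(c,K(c))\leftarrow\{p(d,K(d)):d\in A\},\ \{\mathit{not}\ p(d,v):d\in\sigma(F),\ v\ne K(d)\}$$

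whenever $K\models F$, $c\in\sigma(F)$, $A\subseteq\sigma(F)$, and every model of $F^K$ that agrees with $K$ on $A$ agrees with it at $c$.

Every answer set is the graph of a model of $\Pi$. For a model $I$, let $W$ be the set of constants $c$ such that $p(c,I(c))$ is not derivable by the rules with $K=I|_{\sigma(F)}$. Then $I$ is accepted iff $W$ is empty.

If $W$ is empty, induction on derivations shows that every model of $\Pi^I$ equals $I$.

If $W$ is nonempty, it is open, as one sees by taking $A=\sigma(F)\setminus W$. For each $F\in\Pi$, apply the blind selector to the set of models of $F^I$ that agree with $I$ outside $W$. This shows that $\Pi^I$ is satisfied by the interpretation equal to $g(I(c))$ on $W$ and to $I$ elsewhere. So $I$ is not stable. The translation is therefore exact.

*Necessity, first step.* Let $\mathit{Tr}$ be exact and asymmetric. We show that no stable model has a nonempty open set.

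Suppose that $I$ is stable for $\Pi$ and that $W\ne\emptyset$ is open. Let $Z$ be an answer set of $\mathit{Tr}(\Pi\cup\mathit{Obs}(I))$, and write $p_d$ for $p(d,I(d))$. Choose $c\in W$ such that $p_c$ is derived at the earliest stage, say by a rule of $\mathit{Tr}(F)$. Put $A=\sigma(F)\setminus W$.

Every atom of $\mathit{Tr}(F)$ derived earlier is either private or is $p_d$ with $d\in A$. So, with negation evaluated in $Z$, the program $\mathit{Tr}(F)$ alone derives $p_c$ from $\{p_d:d\in A\}$.

Take a fresh constant $x$, and set $I(x)=I(c)$. Let $\Pi'$ consist of $F$ and

- the facts $d=I(d)$ for $d\in A$;
- the rule $c=I(c)\to x=I(x)$;
- the rules $x=I(x)\to d=I(d)$ for $d\in(W\cap\sigma(F))\setminus\{c\}$.

The added formulas all differ from $F$. Let $I'$ be the restriction of $I$ to $\sigma(\Pi')$. By openness, some model $J$ of $F^I$ agrees with $I$ on $A$ and differs from it at $c$. Setting $J(x)=J(c)$ shows that $I'$ is not stable for $\Pi'$.

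We show that $\mathit{Tr}$ nevertheless accepts $I'$. Put $Z_F=Z$. For an added fact $G$, choose by exactness an answer set $Z_G$ witnessing acceptance of the restriction of $I$ for the theory $\{G\}$. For an added rule $G$, do the same for the theory consisting of $G$ and its premise. With negation evaluated in $Z_G$, the translation of a fact derives the corresponding $p$-atom. The translation of a rule derives the $p$-atom of its conclusion from that of its premise, because the translation of the premise can supply no other shared atom.

Let $Z'$ consist of the atoms $p_d$ for $d\in\sigma(\Pi')$ and, for each $G\in\Pi'$, the private atoms of $\mathit{Tr}(G)$ that lie in $Z_G$. On the atoms of $\mathit{Tr}(G)$, the set $Z'$ agrees with $Z_G$. So $Z'$ satisfies $\mathit{Tr}(\Pi'\cup\mathit{Obs}(I'))$.

Its $p$-atoms are derivable: first those for $A$, then $p_c$, then $p_x$, and then the rest. Its private atoms are then derivable from the $p$-atoms, as they were in the sets $Z_G$. So $Z'$ is an answer set, contradicting soundness.

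*Necessity, second step.* Suppose that no blind total selector preserves $\Lambda$. For each $g:D\to D$ without fixed points, choose a triple $(F_g,K_g,M_g)$ on which the corresponding selector fails. Use disjoint constants for different triples.

Take fresh constants $x_a$ for $a\in D$. Let $\Pi$ contain the rules $x_a=a\to x_b=b$ for all $a\ne b$, and every $F_g$. For each $c\in\sigma(F_g)$, add $c=x_{K_g(c)}$ if $|M_g(c)|>1$, and add $c=K_g(c)$ otherwise. Let $I(x_a)=a$, and let $I$ agree with every $K_g$. It is a model of $\Pi$.

In a model $J$ of $\Pi^I$, the map $g(a)=J(x_a)$ either is the identity or has no fixed point. In the second case $J$ violates $F_g^{K_g}$. So $g$ is the identity and $J=I$. Thus $I$ is stable.

But the constants $x_a$, together with the constants $c$ such that $|M_g(c)|>1$, form a nonempty open set. For $F_g$, the members of $M_g$ are the required models. For an equality between constants, change both to the same new value. For a rule, change both constants. The facts contain no constant of the set. This contradicts the first step. ∎

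### A.5 Proof of Theorem 4

The language is basic, and a selector preserves it iff it preserves the atoms $R(\mathbf c)$ with $R\in\Gamma$. We apply Theorem 2.

There are two proper pointed sets, $0^*=(0,D)$ and $1^*=(1,D)$. The only $\{0^*\}$-selector sends $0^*$ to $1$, and the only $\{1^*\}$-selector sends $1^*$ to $0$. There are three $\{0^*,1^*\}$-selectors:

- *max* sends both pointed sets to $1$;
- *min* sends both to $0$;
- *flip* sends $0^*$ to $1$ and $1^*$ to $0$.

In case (i), flip preserves literals and equivalences between literals, and hence their conjunctions. It is total, so (c) holds. In case (ii), every relation is closed under coordinatewise $\lor$ and $\land$. So max and min both preserve it, and their restrictions supply a selector for each $U$.

Conversely, assume (c). We use the fact that a Boolean relation closed under the majority operation is the conjunction of its unary and binary projections [Schaefer, 1978].

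Suppose that flip preserves $\Gamma$. Applied to $M=\{K,J,J'\}$, it computes $m(K,J,J')$ coordinatewise, where $m(x,y,z)=\operatorname{maj}(1-x,y,z)$. We have

$$m(m(x,y,z),y,z)=\operatorname{maj}(x,y,z),\qquad m(x,m(y,x,z),m(z,x,y))=x\oplus y\oplus z.$$

So every relation in $\Gamma$ is the conjunction of its unary and binary projections, and these are affine. An affine relation of arity at most two is a conjunction of literals and equivalences between literals. This gives (i).

Suppose that max preserves $\Gamma$, and let $J,J'\in R\in\Gamma$. Taking $K=J$ and $M=\{J,J'\}$ gives $J\lor J'\in R$. Now take $K=J\lor J'$ and $M=\{K,J,J'\}$. The only proper pointed set that can occur is $1^*$, and the $\{1^*\}$-selector gives $J\land J'\in R$. So $R$ is closed under $\lor$ and $\land$, and hence under majority. Its unary and binary projections are sublattices, and each of these is a conjunction of literals and implications between positive literals. This gives (ii). The case of min is dual. ∎
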